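# Global Optimality of Gaussian Policy Optimization without Coverage or Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trust region methods, including the recent Bounded Ratio Reinforcement Learning (BRRL) framework, are justified by one-step improvement bounds. These bounds do not say whether a parameterized policy ever becomes optimal. General answers to that question require coverage of the optimal policy's states, together with a function class that represents the values or the improvements of suboptimal policies. We remove both requirements for finite-horizon problems in which the policy class contains an optimal policy and the optimal Q-function is concave, or only star-concave, in the action. The dynamics and the value functions are otherwise arbitrary. Natural policy gradient on Gaussian policies, with a slow covariance update and larger weights on later stages, returns a $\zeta$-optimal policy after $\tilde O(d^2(H+\log(1/\zeta))^5)$ exact-gradient iterations, for $d$ parameters and horizon $H$. In deterministic environments, a bounded ratio method learns from $\mathrm{poly}(d,H,\log(1/\zeta))$ rollouts, with no critic or exploration bonus. We also prove two limits. On some of these problems every trust region path to the optimum must first lower the return, and with noisy rewards every algorithm needs $e^{\Omega(\min(d,H))}$ samples.

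## 1 Introduction

TRPO and PPO [1, 2] are standard tools for continuous control, where they train Gaussian policies with a learned variance. Ao et al. [3] recently explained the PPO loss through BRRL. They solve the policy update under bounded likelihood ratios in closed form and show that the solution improves the return. Their algorithm, Bounded Policy Optimization (BPO), then fits a parameterized policy to this solution.

What happens when the fitted step is repeated remains open. The guarantee in [3] covers one update and subtracts the worst-case fitting error. For Gaussian policies this error does not vanish, because two distinct Gaussians never have a likelihood ratio bounded above and below. Even improvement at every step would not imply convergence to an optimal policy.

Existing theory answers the question under strong conditions. Recent analyses of PPO reach stationary points [4, 5] or treat regularized tabular policies [6]. General guarantees with function approximation [7, 8, 9, 10] use two assumptions. *Coverage* says that training visits the states of an optimal policy. *Completeness* says that the class represents the greedy improvement, or the advantage function, of each policy encountered. Exploration bonuses can replace coverage when value functions are linear [11], and linear-quadratic control has its own theory [12]. Merely containing an optimal policy is not enough for efficient learning [13].

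Two results are closest to ours, since they also place structure on the optimal Q-function. Bhandari and Russo [10] exclude suboptimal stationary points in finite-horizon problems with separate parameters for each stage and an exploratory initial distribution. Chen, Hu and Zhao [14] obtain rates under a further inequality that compares the gradients of $Q^\pi$ and $Q^*$.

We assume that the class contains an optimal policy and that $Q^*$ is star-concave about it. The only other hypothesis is a moment bound, which enters our polynomial bounds through its logarithm. Our contributions are:

- A natural policy gradient method reaches a globally near-optimal policy in polynomially many iterations, for arbitrary stochastic dynamics and parameters shared across stages (Theorem 4.1).
- In deterministic environments, a bounded ratio method needs polynomially many rollouts, and polynomially many updates over any sequence of initial states (Theorem 4.3).
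- No trust region method that keeps the policy Gaussian and improves it monotonically has these guarantees (Proposition 4.4).
- With noisy rewards, no algorithm has polynomial sample complexity (Theorem 4.5).

To our knowledge, these are the first polynomial global guarantees for policy optimization under general dynamics that assume neither coverage nor completeness.

## 2 Notation

**Markov decision process.** The horizon is $H$, the state and action spaces are arbitrary measurable spaces, and each state records its stage $h$. Rewards may be random. For a policy $\pi$, we write $d_h^\pi$ for the law of $s_h$ and $\eta(\pi)$ for the expected return. The value, action-value and advantage functions are $V_h^\pi,Q_h^\pi,A_h^\pi$, and stars mark optimal values. Rewards and values are assumed integrable.

**Gaussian policies.** We are given controllers $f_\theta$, $\theta\in\mathbb R^d$, mapping states to actions. At every step, the policy $\pi_{m,C}$ draws a fresh $\theta\sim N(m,C)$ and plays $f_\theta(s)$. For linear controllers $f_\theta(s)=\Phi(s)\theta$, this is the Markov policy $N(\Phi(s)m,\Phi(s)C\Phi(s)^\top)$, as in [15]. We write $\theta=m+C^{1/2}z$ with $z$ standard normal.

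**Gaps.** Let $\Delta_h(s,\theta):=V_h^*(s)-Q_h^*(s,f_\theta(s))\ge0$. The performance difference identity [7] gives
$$V_h^*(s)-V_h^\pi(s)=\mathbb E^\pi\Big[\sum_{j\ge h}\Delta_j(s_j,\theta_j)\,\Big|\,s_h=s\Big].\tag{1}$$

**Constants.** We fix a sufficiently small absolute constant $c>0$, and then a sufficiently large absolute constant $c_0$. The target accuracy is $\zeta\in(0,1]$.

## 3 Overview of Contributions

**The setting.** We make one structural assumption.

**Assumption 1.** Each $\Delta_h(s,\cdot)$ is locally Lipschitz. There are $\alpha\in(0,1]$ and $\theta^*$ with $|\theta^*|\le1$ such that, for all $h,s,\theta$ and $t\in[0,1]$,
$$\Delta_h\big(s,\theta^*+t(\theta-\theta^*)\big)\le t^\alpha\Delta_h(s,\theta).$$

Taking $t=0$ shows that $f_{\theta^*}$ is optimal. Differentiating at $t=1$ gives, almost everywhere,
$$\nabla_\theta\Delta_h(s,\theta)\cdot(\theta-\theta^*)\ge\alpha\Delta_h(s,\theta),\tag{2}$$
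which is the weak quasi-convexity of [16]. For linear controllers, Assumption 1 holds with $\alpha=1$ whenever $f_{\theta^*}$ is optimal and $Q_h^*(s,\cdot)$ is concave. Any known bound on $|\theta^*|$ can be scaled to one.

The second assumption fixes a numerical scale.

**Assumption 2.** There is $B\ge1$ such that $\mathbb E[\Delta_h(s,\theta)^2+|\nabla_\theta\Delta_h(s,\theta)|^2]\le B^2$ for all $h$, whenever $\theta\sim N(m,C)$ with $C\succ0$, $|m|^2\le2d$ and $\operatorname{tr}C\le1$. We use two versions:

- (a) The state $s$ is drawn from $d_h^{\pi_{m,C}}$.
- (b) The state $s$ is any fixed state reachable from an initial state using parameters of norm at most $3\sqrt d$.

Linear-quadratic control satisfies both assumptions when the initial state and the noise have bounded fourth moments, with $\log B=\tilde O(H)$. The class is much larger than this example. Take any dynamics, any functions $V_h$ with $V_{H+1}=0$, and any nonnegative convex costs $\mathrm{cost}_h(s,\cdot)$ vanishing at $\Phi(s)\theta^*$. The rewards $V_h(s)-\mathbb E[V_{h+1}(s')\mid s,a]-\mathrm{cost}_h(s,a)$ satisfy Assumption 1. So the assumption restricts neither the dynamics nor $V^*$, and $Q^\pi$ can be discontinuous and multimodal in the action.

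**Weighting later stages.** A policy gradient sees $Q^\pi$, which has no useful shape. By (1), however, $Q^*-Q^\pi$ is the gap that the same policy incurs later. We give stage $h$ the weight $K^{h-1}$ with $K>1$, which reverses the usual discounting. The error that a later gap causes at earlier stages is then smaller than the signal it provides at its own stage. Both are measured under the current policy, so no change of state distribution is needed.

**Keeping the optimum within reach.** This comparison requires $\theta^*$ to stay within polynomially many standard deviations of $m$. We ensure it by slowing the covariance update by a factor $\kappa$ and tracking the inflated Gaussian $N(m,2C/\kappa)$. The device comes from bandit convex optimization [17, 18], and our one-step estimates adapt the analysis of Lattimore and György [18]. Lee and Valiant [19] earlier used Gaussian smoothing to optimize a single star-convex function to high accuracy. Our contribution is the passage to sequential problems. The weights are exponential in $H$, but the potential depends only on their logarithm, so the iteration count stays polynomial.

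**Learning from rollouts.** In a deterministic environment, the same invariant makes near-optimality testable. If most rollouts from a state have almost equal returns, those returns are almost optimal. The learner can therefore find a state where its policy is poor but its continuations are reliable, and update there. Descending to an uncertain state is familiar from value-based methods for deterministic systems [20, 21]. Those methods need a class of bounded eluder dimension containing $Q^*$, which our assumptions do not supply.

## 4 Method

### 4.1 Damped Gaussian Updates

Both algorithms start from $m=0$ and $C=\frac\kappa2I$. Given a vector $u$ and a symmetric matrix $U$, the operation $\mathrm{Step}(u,U)$ first sets
$$m\leftarrow m+C^{1/2}u,\qquad C\leftarrow C^{1/2}(I+\kappa U)C^{1/2}.\tag{3}$$
It then applies weight decay, replacing $(m,C)$ by $((I+tC)^{-1}m,(I+tC)^{-1}C)$. Here $t\ge0$ is the smallest value for which the new pair satisfies $|m|^2+\frac2\kappa\operatorname{tr}C\le2d$. We always have $\kappa d\le1$, so Assumption 2 applies to every iterate.

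We measure steps in the Fisher norm of $N(m,C)$,
$$\|(u,U)\|:=\big(|u|^2+\tfrac12\|U\|_F^2\big)^{1/2}.$$
Updates of the form (3) are standard in evolution strategies [22]. A tighter trust region for the covariance than for the mean is also used in practice [23].

### 4.2 Global Optimality of Natural Policy Gradient

For the current policy $\pi=\pi_{m,C}$, define
$$\mathcal A(\theta):=\sum_{h=1}^HK^{h-1}\,\mathbb E_{s\sim d_h^\pi}\big[A_h^\pi(s,f_\theta(s))\big],\qquad G:=\big(\mathbb E[\mathcal A\,z],\ \mathbb E[\mathcal A\,(zz^\top-I)]\big).$$
Then $G$ is the natural gradient of the TRPO surrogate with stage weights $K^{h-1}$. At the current policy, the PPO loss and the mean-baseline version of the BPO loss give the same direction.

> **Algorithm 1: Stage-weighted natural policy gradient**
>
> 1. Compute $G$, or any estimate $\hat G$ with $\|\hat G-G\|\le\zeta/K^2$.
> 2. If $\|\hat G\|\le\zeta/K$, return $\pi_{m,C}$.
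> 3. Apply $\mathrm{Step}(\epsilon\hat G/\|\hat G\|)$ and go to line 1.

**Theorem 4.1 (Global optimality).** *Suppose Assumptions 1 and 2(a) hold. Let $\Lambda\ge2$ satisfy $\Lambda\ge c_0\big(H\log(d\Lambda/\alpha)+\log(B/\zeta)\big)$, and set*
$$D=3d\Lambda,\qquad\epsilon=\frac{c\alpha}\Lambda,\qquad\kappa=\frac\epsilon D,\qquad K=\frac1{\epsilon\kappa}.$$
*Algorithm 1 stops after at most $D^2/\epsilon^3=O(d^2\Lambda^5/\alpha^3)$ updates, and its output satisfies $\eta(\pi_{m,C})\ge\eta^*-\zeta$.*

The proof is in Appendix A.2. One can take $\Lambda=\tilde O(H+\log(B/\zeta))$. The guarantee concerns the last iterate and holds for every initial distribution, including a point mass. It involves no condition number and no lower bound on a feature covariance.

Estimating $G$ from ordinary episodes gives a polynomial sample bound for each fixed horizon (Appendix A.3).

**Corollary 4.2 (Sampled gradients).** *Suppose also that the rewards-to-go have fourth moments at most $B^4$ under the policies in Assumption 2. With probability at least $1-\delta$, Algorithm 1 with Monte Carlo gradients returns a $\zeta$-optimal policy from $(d\Lambda/\alpha)^{O(H)}B^2/(\zeta^2\delta)$ on-policy episodes.*

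### 4.3 Bounded Ratio Updates from Polynomially Many Rollouts

Now let transitions and rewards be deterministic. The learner receives $M$ initial states, possibly chosen adaptively, and may restart from any state it has visited. Replaying actions from the same initial state implements such a restart.

A state at stage $h$ is *tested* by running $k$ rollouts of the current policy from it. It *passes* if some interval of length $\tau_h$ contains at least a fraction $p_h$ of the returns. Terminal states always pass. A *successor* of a state is obtained by taking one step of the policy.

> **Algorithm 2: Pairwise bounded ratio policy optimization**
>
> For each initial state $s_1$, repeat the following while $s_1$ fails its test.
>
> 1. Set $s\leftarrow s_1$.
> 2. Draw $n$ successors of $s$ and test them. If one fails, move $s$ there and repeat this line.
> 3. Let $h$ be the stage of $s$, and draw fresh $\theta^1,\theta^2\sim N(m,C)$. Score each by its reward at $s$, plus the best return of $k$ rollouts from its successor, plus independent noise uniform on $[0,\tau_h/4]$.
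> 4. Let $m+C^{1/2}z^+$ be the draw with the higher score. Apply $\mathrm{Step}\big(\epsilon z^+,\epsilon(z^+z^{+\top}-I)\big)$.

Line 4 is a sampled bounded ratio update. The winning draw has density between $0$ and $2$ relative to $N(m,C)$. Mixing it into $N(m,C)$ with weight $\epsilon$ gives a target whose ratio lies in $[1-\epsilon,1+\epsilon]$, and (3) moves the Gaussian's moments toward that target.

**Theorem 4.3 (Polynomial sample complexity).** *Suppose the environment is deterministic and Assumptions 1 and 2(b) hold. Let $\delta\in(0,\frac12]$, and let $\Lambda\ge2$ satisfy $\Lambda\ge c_0\big(H^2\log(d\Lambda/(\alpha\delta))+\log(B/\zeta)\big)$. With the parameters in Appendix A.4, the following hold with probability at least $1-\delta$.*

1. *Algorithm 2 makes fewer than $T=O(d^3H^6\Lambda^6\alpha^{-3}\delta^{-8})$ updates in total, independently of $M$.*
2. *Whenever an initial state $s_1$ passes, a rollout of the current policy from $s_1$ has return at least $V_1^*(s_1)-\zeta$ with probability at least $1-\delta$.*
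3. *The algorithm uses $O\big((M+HT^2/\delta)\,H^2\delta^{-2}\log^2(MT/\delta)\big)$ rollouts.*

For one initial state, the sample complexity is polynomial in $d,H,1/\alpha,1/\delta$ and $\log(B/\zeta)$. For many, the theorem is also a generalization guarantee: on all but $T$ initial states, the policy is near-optimal before it is trained there. We have not optimized the exponents.

### 4.4 Revisiting Monotonic Improvement

Neither algorithm is guaranteed to increase the return at each step. This cannot be avoided, even with one parameter (Appendix A.5).

**Proposition 4.4 (No monotone path).** *There is a deterministic problem with $d=1$, $H=2$ and $\eta^*=0$, satisfying Assumptions 1 and 2 with $\alpha=1$, that has the following property. Consider Gaussian policies starting from $m=0$, $C\le1/100$, with consecutive Gaussians within total variation distance $1/4$. The initial return is at least $-1.2$. If the return ever exceeds $-1/2$, it was at most $-5.5$ at some earlier step.*

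### 4.5 The Cost of Noise

Theorem 4.1 uses accurate gradients, and Theorem 4.3 uses determinism. No algorithm can dispense with both (Appendix A.6).

**Theorem 4.5 (Exponential lower bound).** *For all $d,H$, there is a family of problems with linear controllers, known deterministic dynamics, concave $Q^*$, $B=O(\sqrt d)$ and $\eta^*=1$, satisfying Assumptions 1 and 2 with $\alpha=1$. The only randomness is a Bernoulli reward at the last step. Any learner that uses $n$ episodes, even with resets to arbitrary states, has on some member of the family an output $\hat\pi$ with*
$$\mathbb E\,\eta(\hat\pi)\le(n+1)\big(e^{-3d/8}+e^{-H/72}\big).$$

Thus an exponential dependence on $H$, as in Corollary 4.2, is necessary when $d\ge H$. The construction makes the signal decay geometrically along uninformed trajectories, an idea we take from [24].

## 5 Conclusion

When $Q^*$ is star-concave about a realizable optimal policy, Gaussian policy optimization needs neither coverage nor completeness. A slowly learned covariance keeps the optimum within reach, and giving priority to later stages controls the error in the advantages. The cost is polynomial with exact gradients or deterministic rollouts, and exponential in the worst case with noisy rollouts.

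Our algorithms differ from deployed PPO in their stage priorities and their parameter-space covariance, and Assumption 1 is not expected to hold for general deep networks. Natural next questions are which further conditions restore polynomial sample complexity under noise, and what replaces the stage weights over an infinite horizon.

## A Appendix

In the proofs, $\lesssim$ and $O(\cdot)$ hide absolute constants that do not depend on $c$ or $c_0$. Norms $\|\cdot\|_p$ are taken under $N(m,C)$. We view functions of $\theta$ also as functions of $z$, and $\nabla$ without a subscript is the gradient in $\theta$.

### A.1 The Potential and Three Gaussian Estimates

The parameters of both algorithms satisfy
$$\Lambda\ge2,\qquad D\ge d\Lambda,\qquad\kappa D\le\frac1{400\Lambda},\qquad\frac1\kappa\le e^\Lambda.\tag{4}$$
Let $\sigma=e^{-2\Lambda}$ and $\nu=N(\theta^*,\sigma^2I)$. Define
$$\Psi:=\mathrm{KL}\big(\nu\,\|\,N(m,2C/\kappa)\big),\quad y:=C^{-1/2}(\theta^*-m),\quad W:=\sigma C^{-1/2},\quad\Omega:=yy^\top+W^2.$$
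If $x_1,\dots,x_d$ are the eigenvalues of $\frac\kappa2W^2$, then
$$\Psi=\frac\kappa4|y|^2+\frac12\sum_i(x_i-1-\log x_i)=\frac\kappa4\operatorname{tr}\Omega+\frac12\log\det C+\text{const}.\tag{5}$$
Initially $\Psi\le\frac12+2d\Lambda\le3d\Lambda$.

We use the mean-zero polynomials
$$\xi:=y\cdot z,\qquad\chi:=|z|^2-d,\qquad\ell:=\xi-\chi,\qquad q:=\ell+\frac\kappa2\big(z^\top\Omega z-\operatorname{tr}\Omega\big).$$
Since $x-1-\log x\ge\max(0,x/2-1)$, the condition $\Psi\le D$ implies
$$|y|^2\le\frac{4D}\kappa,\qquad\operatorname{tr}\Omega\le\frac{12D}\kappa\le\frac1{2\kappa^2},\qquad\|\ell\|_2=\sqrt{|y|^2+2d}\le\frac1\kappa,\qquad\|q\|_2\le\frac2\kappa.\tag{6}$$

Finally, define the linear functional
$$\mathcal P(u,U):=y\cdot u-\operatorname{tr}U+\frac\kappa2\operatorname{tr}(U\Omega).$$
The map $(u,U)\mapsto u\cdot z+\frac12(z^\top Uz-\operatorname{tr}U)$ is an isometry from the Fisher norm into $L^2$. Under it, $\mathcal P$ is the inner product with $q$. The pair $(\mathbb E[wz],\mathbb E[w(zz^\top-I)])$ corresponds to the projection of $w$ onto mean-zero polynomials of degree at most two. In particular,
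$$|\mathcal P(u,U)|\le\|q\|_2\,\|(u,U)\|,\qquad\mathcal P\big(\mathbb E[wz],\mathbb E[w(zz^\top-I)]\big)=\mathbb E[wq].\tag{7}$$

**Lemma A.1.** *If $\kappa U\succeq-\frac12I$, then $\mathrm{Step}(u,U)$ changes $\Psi$ by at most*
$$\frac\kappa2\Big(-\mathcal P(u,U)+2|u|^2+2\kappa^2\operatorname{tr}(U^2\Omega)\Big).$$

*Proof.* Let $J=(I+\kappa U)^{-1}$. Then $0\prec J\preceq2I$ and $J=I-\kappa JU=I-\kappa U+\kappa^2UJU$. After (3), the new value of $\operatorname{tr}\Omega$ is
$$\begin{aligned}(y-u)^\top J(y-u)+\operatorname{tr}(WJW)={}&\operatorname{tr}\Omega-2y\cdot u-\kappa\operatorname{tr}(U\Omega)\\&+(u+\kappa Uy)^\top J(u+\kappa Uy)+\kappa^2\operatorname{tr}(WUJUW).\end{aligned}$$
The second line is at most $4|u|^2+4\kappa^2\operatorname{tr}(U^2\Omega)$. Also, $\log\det C$ increases by at most $\kappa\operatorname{tr}U$. By (5), this proves the bound before weight decay.

Weight decay replaces $\mu=N(m,2C/\kappa)$ by $\mu'=e^{-\omega|\theta|^2}\mu/Z$, where $\omega=\kappa t/4$ and $Z$ normalizes. If $t>0$, then $\mathbb E_{\mu'}|\theta|^2=2d$, so $0\le\mathrm{KL}(\mu'\|\mu)=-2d\omega-\log Z$. Hence
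$$\mathrm{KL}(\nu\|\mu')-\mathrm{KL}(\nu\|\mu)=\omega\,\mathbb E_\nu|\theta|^2+\log Z\le\omega(1+d\sigma^2-2d)\le0.\qquad\square$$

Write $\|w\|_*:=\|w\|_1+e^{-2\Lambda}\|w\|_2$.

**Lemma A.2.** *For a polynomial $p(z)$ of degree $j\le4$, we have $\mathbb E|wp|\lesssim\Lambda^{j/2}\|p\|_2\|w\|_*$.*

*Proof.* Take $r=2\Lambda$, with conjugate exponent $r'$. Gaussian hypercontractivity gives $\|p\|_r\le(r-1)^{j/2}\|p\|_2$. Interpolation gives $\|w\|_{r'}\le\|w\|_1^{1-2/r}\|w\|_2^{2/r}\le e^2\|w\|_*$. Apply Hölder's inequality. $\square$

Let $w$ be weakly differentiable with $w,\nabla w\in L^2$, and set
$$g:=\nabla w\cdot(\theta^*-\theta)=\nabla_zw\cdot(y-z).$$
Suppose $\varphi$ is locally Lipschitz and that $\varphi$ and its gradient grow at most polynomially. Gaussian integration by parts gives
$$\mathbb E[g\varphi]=\mathbb E\big[w\big(\ell\varphi-(y-z)\cdot\nabla_z\varphi\big)\big],\qquad\text{and in particular}\qquad\mathbb Eg=\mathbb E[w\ell].\tag{8}$$

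**Lemma A.3.** *If $\Psi\le D$ and $g\ge0$ almost everywhere, then*
$$\mathbb E[wq]\ge\tfrac12\mathbb Eg-O(\kappa d\Lambda^2)\|w\|_1-O(e^{-2\Lambda})\big(\|w\|_2+\|\nabla w\|_2\big).$$

*Proof.* For $\varphi=\xi+\chi+1$ we have $\nabla_z\varphi=y+2z$. Expanding,
$$\ell\varphi-(y-z)\cdot\nabla_z\varphi=(\xi^2-|y|^2)-(\chi^2-\chi-2d).$$
Another integration by parts gives $\mathbb E[w(z^\top W^2z-\operatorname{tr}W^2)]=\sigma\,\mathbb E[\nabla w\cdot Wz]$. Together with (8), these yield the identity
$$\mathbb E[wq]=\mathbb E\Big[g\Big(1+\frac\kappa2\varphi\Big)\Big]+\frac\kappa2\mathbb E\big[w(\chi^2-\chi-2d)\big]+\frac{\kappa\sigma}2\mathbb E[\nabla w\cdot Wz].$$
By (6), the last term has absolute value at most $\sigma\|\nabla w\|_2$. Since $\|\chi^2-\chi-2d\|_2\lesssim d$, Lemma A.2 bounds the middle term by $O(\kappa d\Lambda^2)\|w\|_*$. Note that $\kappa d\Lambda^2\le1$ by (4).

For the first term, let $\psi=(-\kappa\xi/2-1/4)_+$. From $\chi\ge-d$ and $\kappa d\le\frac12$ we get $1+\frac\kappa2\varphi\ge\frac12-\psi$. As $g\ge0$, the first term is at least $\frac12\mathbb Eg-\mathbb E[g\psi]$.

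The function $\psi$ vanishes outside $\{\xi<-1/(2\kappa)\}$. This event has probability at most
$$\exp\big(-1/(8\kappa^2|y|^2)\big)\le\exp\big(-1/(32\kappa D)\big)\le e^{-12\Lambda}.$$
On it, $|\ell\psi-(y-z)\cdot\nabla_z\psi|\le\frac\kappa2(|\ell\xi|+|y|^2+|\xi|)$, and the right side has $L^4$ norm $O(1/\kappa)$. By (8) and Hölder's inequality,
$$\mathbb E[g\psi]\lesssim\kappa^{-1}e^{-3\Lambda}\|w\|_2\le e^{-2\Lambda}\|w\|_2.\qquad\square$$

### A.2 Proof of Theorem 4.1

Here $K=3d\Lambda^3/(c\alpha)^2$. For large $c_0$, the condition on $\Lambda$ gives $HK^{H+1}B/\zeta\le e^\Lambda$ and $\Lambda K\le e^\Lambda$, and (4) holds. We also have
$$\kappa d\Lambda^2=\frac{c\alpha}3,\qquad\frac\Lambda{\kappa K}=c\alpha.\tag{9}$$
Consider an iterate $\pi$ with $\Psi\le D$, as holds initially. We show that $\pi$ is $\zeta$-optimal if the algorithm stops, and that $\Psi$ decreases by at least $\kappa\epsilon^2$ otherwise. Since $\Psi\ge0$ and $D/(\kappa\epsilon^2)=D^2/\epsilon^3$, this proves the theorem.

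**Signal and error.** Define the nonnegative functions
$$F(\theta):=\sum_hK^{h-1}\mathbb E_{s\sim d_h^\pi}\Delta_h(s,\theta),\qquad\mathcal E(\theta):=\sum_hK^{h-1}\mathbb E_{s\sim d_h^\pi}\big[(Q_h^*-Q_h^\pi)(s,f_\theta(s))\big].$$
Then $\mathcal A=-F-\mathcal E+\text{const}$. Let $\gamma_h=\mathbb E^\pi\Delta_h(s_h,\theta_h)$ and $\Gamma:=\mathbb EF=\sum_hK^{h-1}\gamma_h$. By (1), $\eta^*-\eta(\pi)\le\Gamma$.

Also by (1), $(Q_h^*-Q_h^\pi)(s_h,a_h)$ is the conditional expectation of $\sum_{j>h}\Delta_j$ given $(s_h,\theta_h)$. Therefore
$$\|\mathcal E\|_1=\sum_j\gamma_j\sum_{h<j}K^{h-1}\le\frac\Gamma{K-1}\le\frac{2\Gamma}K.\tag{10}$$
Assumption 2(a) and Jensen's inequality bound each of $\|F\|_2$, $\|\nabla F\|_2$ and $\|\mathcal E\|_2$ by $HK^HB$. Here $\nabla F$ is the weak gradient, obtained by averaging the $\nabla\Delta_h$. Hence
$$e^{-2\Lambda}\max\big(\|F\|_2,\|\nabla F\|_2,\|\mathcal E\|_2\big)\le e^{-\Lambda}\zeta/K.\tag{11}$$
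Averaging (2) gives $\nabla F\cdot(\theta-\theta^*)\ge\alpha F$. So for $w=-F$ we have $g\ge0$ and $\mathbb Eg\ge\alpha\Gamma$.

**If the algorithm stops.** Then $\|G\|\le2\zeta/K$. By (8), (6), Lemma A.2 and (9)–(11),
$$\alpha\Gamma\le-\mathbb E[F\ell]=\mathbb E[\mathcal A\ell]+\mathbb E[\mathcal E\ell]\lesssim\frac{\|G\|+\Lambda\|\mathcal E\|_*}\kappa\lesssim c\alpha(\zeta+\Gamma).$$
For small $c$, this gives $\Gamma\le\zeta$.

**If the algorithm updates.** Let $b=\|\hat G\|>\zeta/K$, so that $\|\hat G-G\|\le b/K$. The norm $\|G\|$ is the supremum of $\mathbb E[(F+\mathcal E)p]$ over mean-zero polynomials $p$ of degree at most two with $\|p\|_2=1$. Lemma A.2 gives
$$b\le2\|G\|\lesssim\Lambda\|F+\mathcal E\|_*\lesssim\Lambda(\Gamma+e^{-\Lambda}b).$$
Since $\Lambda$ is large, $b\lesssim\Lambda\Gamma$. The right side of (11) is then at most $e^{-\Lambda}b\lesssim\Gamma/K$. It follows that $\|\mathcal E\|_*\lesssim\Gamma/K$ and $\|\hat G-G\|\lesssim\Lambda\Gamma/K$.

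Apply Lemma A.3 to $-F$, Lemma A.2 to $\mathcal E$, and (7) to the estimation error:
$$\begin{aligned}\mathcal P(\hat G)&=\mathbb E[-Fq]-\mathbb E[\mathcal Eq]+\mathcal P(\hat G-G)\\&\ge\frac{\alpha\Gamma}2-O\Big(\kappa d\Lambda^2+\frac\Lambda{\kappa K}\Big)\Gamma\ \ge\ \frac{\alpha\Gamma}4.\end{aligned}$$
The last inequality uses (9) and the smallness of $c$.

The step $(u,U)=\epsilon\hat G/b$ therefore has $\mathcal P(u,U)\gtrsim\epsilon\alpha/\Lambda=\epsilon^2/c$. For small $c$, this gives $\mathcal P(u,U)\ge4\epsilon^2$. By (6),
$$2|u|^2+2\kappa^2\operatorname{tr}(U^2\Omega)\le2|u|^2+\|U\|_F^2=2\epsilon^2.$$
Also $\kappa\|U\|_F\le\frac12$. Lemma A.1 now shows that $\Psi$ decreases by at least $\kappa\epsilon^2$. $\square$

### A.3 Proof of Corollary 4.2

Let $R_h$ be the reward-to-go in one episode, and let $z_h$ be the standardized draw at step $h$. Since $z_h$ is independent of $s_h$,
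$$\sum_hK^{h-1}R_h\,\big(z_h,\ z_hz_h^\top-I\big)$$
is an unbiased estimate of $G$. By Cauchy–Schwarz, its second moment in the Fisher norm is $O(K^{2H}d^2B^2)$.

Let $T_0=D^2/\epsilon^3+1$, and average $O(T_0K^{2H+4}d^2B^2/(\zeta^2\delta))$ fresh episodes in each iteration. By Chebyshev's inequality, each estimate has error above $\zeta/K^2$ with conditional probability at most $\delta/T_0$. A union bound and Theorem 4.1 finish the proof. $\square$

### A.4 Proof of Theorem 4.3

In this subsection the parameters are
$$\iota=\frac\delta{8H},\quad S=\frac{\alpha\iota^2}{2\Lambda},\quad D=\frac{12d\Lambda}\delta,\quad\epsilon=\frac{cS}d,\quad\kappa=\frac{cS}{D\Lambda},\quad T=\Big\lceil\frac{8D}{\kappa\epsilon S}\Big\rceil,\quad\beta=\frac\delta{64T},\quad K=\frac{8H}{\alpha\kappa}.$$
The tests use
$$p_h=1-\delta+4h\iota,\qquad e_1=\zeta,\qquad\tau_h=e_h/K^{H+1},\qquad e_{h+1}=\beta\tau_h,$$
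$$n=\big\lceil\beta^{-1}\log(8TH/\delta)\big\rceil,\qquad k=\big\lceil2\iota^{-2}\log\big(64(M+2THn)/\delta\big)\big\rceil.$$
Put $\lambda_h=\tau_h/4$. The quantities $T,K,n,1/\beta$ are at most fixed powers of $d\Lambda/(c\alpha\delta)$. For large $c_0$, therefore, (4) holds and
$$\frac{2B}{\iota\lambda_h}\le e^\Lambda\ \ (h\le H),\qquad\frac1{cS}\le e^\Lambda,\qquad\frac{THn}\delta\le e^\Lambda.\tag{12}$$

For a state $s$ at stage $h$, let $Z(s)$ be $V_h^*(s)$ minus the return of a rollout from $s$. Determinism gives the pathwise identity $Z(s)=\sum_{j\ge h}\Delta_j(s_j,\theta_j)\ge0$. We first show that $Z(s)$ can concentrate only near zero.

**Lemma A.4.** *If $\Psi\le D$, then for every state $s$ and every interval $I$ of length $\tau>0$,*
$$\Pr\big(Z(s)\in I,\ Z(s)>2K^H\tau\big)\le\tfrac14.$$

*Proof.* Fix one state, with gap function $\Delta$. We claim that for every bounded interval $I'$ and every $t>0$,
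$$\Pr(\Delta\in I',\ \Delta\ge t)\le\frac{|I'|}{\alpha\kappa t}.\tag{13}$$
Take a continuous integrable function $\phi\ge\mathbf 1_{I'}$, and set $w=-\int_0^\Delta\phi$. By (2), $g\ge\alpha t\,\mathbf 1\{\Delta\in I',\Delta\ge t\}$. The function $w$ is bounded and locally Lipschitz. Applying (8) with compactly supported cutoffs, and then Fatou's lemma, gives
$$\mathbb Eg\le\mathbb E[w\ell]\le\kappa^{-1}\textstyle\int\phi.$$
Letting $\int\phi$ decrease to $|I'|$ proves (13).

Now set $t_j=K^{H+1-j}\tau$, so that $\sum_jt_j\le2K^H\tau$. On the event in the lemma, there is a last stage $j$ with $\Delta_j>t_j$. At that stage,
$$\Delta_j\in I-\sum_{h\le i<j}\Delta_i-\Big[0,\sum_{i>j}t_i\Big].$$
For fixed $j$, this interval is determined before $\theta_j$ is drawn. Its length is $\tau+\sum_{i>j}t_i\le2t_j/K$. By (13), the probability that $\Delta_j$ lies in it and exceeds $t_j$ is at most $2/(\alpha\kappa K)=1/(4H)$. Sum over $j$. $\square$

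Call line 3 of Algorithm 2 *ideal* if it scores each draw by $Q_h^*(s,f_\theta(s))$ plus the same uniform noise.

**Lemma A.5.** *Suppose $\Psi\le D$, the state $s$ satisfies the moment bound in Assumption 2(b), and $\Pr(\Delta_h(s,\theta)>2\lambda_h)\ge\iota$. Then an ideal update at $s$ decreases $\Psi$ by at least $\kappa\epsilon S/8$ in expectation.*

*Proof.* Write $\Delta=\Delta_h(s,\cdot)$, $\lambda=\lambda_h$ and $X=\Delta-\lambda v$, where $v$ is uniform on $[0,1]$. Let $F_X$ be the distribution function of $X$. Its density $f_X$ is at most $1/\lambda$. The draw with the smaller $X$ wins, so the winner has density
$$w(\theta)=2\,\mathbb E_v\big[1-F_X(\Delta(\theta)-\lambda v)\big]\in[0,2]$$
relative to $N(m,C)$. We have $\nabla w=-2\,\mathbb E_v[f_X(\Delta-\lambda v)]\,\nabla\Delta$. Thus $\|\nabla w\|_2\le2B/\lambda\le e^\Lambda$, and $g\ge0$ by (2). Since $\Delta\ge\max(X,0)$,
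$$\mathbb Eg\ge2\alpha\,\mathbb E[\Delta f_X(X)]\ge2\alpha\int_0^\infty xf_X(x)^2\,dx.$$
The hypothesis and Markov's inequality give $\Pr(\lambda<X\le2B/\iota)\ge\iota/2$. By Cauchy–Schwarz and (12),
$$\frac{\iota^2}4\le\Big(\int_\lambda^{2B/\iota}f_X\Big)^2\le\Lambda\int_0^\infty xf_X(x)^2\,dx.$$
Hence $\mathbb Eg\ge S$.

By (7), Lemma A.3 and (12), $\mathbb E\,\mathcal P(u,U)=\epsilon\,\mathbb E[wq]\ge(\frac12-O(c))\epsilon S$. Using $w\le2$, $\mathbb E(zz^\top-I)^2=(d+1)I$ and (6), the quadratic terms in Lemma A.1 have expectation $O(\epsilon^2d)=O(c)\epsilon S$. Finally $\kappa U\succeq-\kappa\epsilon I$, so Lemma A.1 applies and proves the claim. $\square$

**What the tests certify.** Call a test *accurate* if the empirical frequency of every interval is within $\iota$ of its probability. Call a state at stage $h$ *good* if $\Pr(Z(s)\le e_h)\ge p_h-\iota$ under the current policy. Terminal states are good. For $h\le H+1$ we have $p_h-\iota\ge\frac12$ and $p_h\le1$.

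Suppose $\Psi\le D$ and a test at $s$ is accurate. If $s$ passes, then $Z(s)$ lies in some interval of length $\tau_h$ with probability at least $p_h-\iota$. By Lemma A.4, this interval meets $[0,2K^H\tau_h]$. Its right endpoint is therefore at most $e_h$, so $s$ is good. If $s$ fails, then
$$\Pr(Z(s)\le\tau_h)\le p_h+\iota.\tag{14}$$

Suppose (14) holds and a successor of $s$ is good with probability at least $1-\beta$. Since $e_{h+1}\le\tau_h/2$,
$$\big(\Pr(\Delta_h(s,\theta)\le\tau_h/2)-\beta\big)(p_h+3\iota)\le\Pr(Z(s)\le\tau_h)\le p_h+\iota.$$
Using $\beta\le\iota$ and $p_h+3\iota\le1$, we obtain
$$\Pr(\Delta_h(s,\theta)>2\lambda_h)\ge\iota.\tag{15}$$

**The ideal run.** Run Algorithm 2 with all the same sampling, but with ideal updates. Call an update *regular* if, just before line 3, the hypotheses of Lemma A.5 hold and a successor is good with probability at least $1-\beta$. Stop the run before the first irregular update, or after $T$ updates.

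Let $\Psi_t$ be the potential after $t$ updates. By Lemma A.5, the stopped process $\Psi_t+t\kappa\epsilon S/8$ is a nonnegative supermartingale. Its initial value is at most $3d\Lambda=\delta D/4$. By the maximal inequality for nonnegative supermartingales, it stays below $D$ with probability at least $1-\delta/4$. In that case $\Psi<D$ throughout, and fewer than $T$ updates occur.

The stopped run executes line 2 at most $TH$ times and performs at most $M+2THn$ tests. We exclude three further events.

- *Some test is inaccurate.* The Dvoretzky–Kiefer–Wolfowitz inequality bounds the probability that an empirical distribution function errs by more than $\iota/2$ by $2e^{-k\iota^2/2}$. The total probability is at most $\delta/32$.
- *In some execution of line 2, all $n$ successors are good although a successor is good with probability below $1-\beta$.* This has probability at most $THe^{-\beta n}\le\delta/8$.
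- *Some parameter that generates a successor in line 2 has norm above $3\sqrt d$.* We have $|m|\le\sqrt{2d}$ and $\operatorname{tr}C\le\kappa d$. Jensen's inequality gives $\mathbb E\exp(|\theta-m|^2/(4\operatorname{tr}C))\le\sqrt2$. By (4) and (12), the event has probability at most $\sqrt2\,THn\,e^{-1/(4\kappa d)}\le\delta/8$.

Outside these events, each state reaching line 3 satisfies the moment bound and (14). All $n$ of its sampled successors passed and are therefore good, so a fresh successor is good with probability at least $1-\beta$. By (15), every update is regular. The ideal run is thus never stopped, and it makes fewer than $T$ updates. Each initial state that passes is good, which is claim 2.

**The actual run.** Consider a regular update. Both fresh successors are good except with probability $2\beta$. From a good successor, the best of $k$ rollouts is within $e_{h+1}$ of optimal except with probability $2^{-k}\le\beta$.

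When both scores are this accurate, the actual and ideal winners can differ only if the ideal scores are within $e_{h+1}$ of each other. Because of the uniform noise, this has probability at most $2e_{h+1}/\lambda_h=8\beta$. So the two runs separate with probability at most $12\beta T=3\delta/16$.

The failure probabilities sum to less than $\delta$, which proves claims 1 and 2. The number of rollouts is at most $k(M+2THn+2T)$, which proves claim 3. $\square$

### A.5 Proof of Proposition 4.4

Let $f_\theta(s)=\theta$, and let the second state record $a_1$. The rewards are
$$r_1=-|a_1-1|,\qquad r_2=-40\cdot\mathbf 1\{a_1>\tfrac12\}\,|a_2-1|.$$
Then $V^*=0$, and both optimal Q-functions are concave, Lipschitz and maximized at $\theta^*=1$. With $p=\Pr(\theta>\frac12)$,
$$\eta(\pi_{m,C})=-(1+40p)\,\mathbb E|\theta-1|.$$
Initially $p<10^{-6}$ and $\mathbb E|\theta-1|\le1.1$, so $\eta\ge-1.2$.

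A return above $-\frac12$ forces $m>\frac12$, and hence $p>\frac12$. Since $p$ changes by at most $\frac14$ per step, some earlier policy has $p\in[\frac14,\frac12]$. That policy has $m\le\frac12$, so its return is at most $-11\cdot\frac12$. $\square$

### A.6 Proof of Theorem 4.5

**The family.** Actions lie in $\mathbb R^d$, $f_\theta(s)=\theta$, and the state is the list of past actions. For a unit vector $\theta^*$ and an absolute constant $c_1$, let
$$\phi(a)=e^{-|a-\theta^*|^2/18},\qquad P(a)=c_1\Big(\sqrt{1+(|a|-1)_+^2}-1\Big).$$
Each step pays $-P(a_h)$. The last step also pays a Bernoulli reward with mean $\prod_{h=1}^H\phi(a_h)$. Backward induction gives
$$V_h^*(s)=\prod_{j<h}\phi(a_j)\in(0,1],\qquad Q_h^*(s,a)=V_h^*(s)\,\phi(a)-P(a).$$
Thus $\theta^*$ is optimal at every state, and $\eta^*=1$.

**Concavity.** The penalty $P$ is convex with Lipschitz gradient. With $x=a-\theta^*$, we have $\nabla^2\phi=\phi\cdot(xx^\top/81-I/9)$. This is negative semidefinite for $|a|\le2$. For $|a|\ge2$,
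$$\nabla^2\phi\preceq(|a|+1)^2e^{-(|a|-1)^2/18}I.$$
In the latter region, with $t=|a|-1$, the eigenvalues of $\nabla^2P$ are $c_1(1+t^2)^{-3/2}$ and $c_1t/(|a|\sqrt{1+t^2})$. Both are at least $c_1|a|^{-3}$. For large $c_1$, every $Q_h^*(s,\cdot)$ is therefore concave. It is also $O(1)$-Lipschitz, so $B=O(\sqrt d)$.

**The bound.** Draw $\theta^*$ uniformly from the unit sphere. For fixed $a$, the event $|a-\theta^*|\le\frac12$ requires $\theta^*\cdot a/|a|\ge\sqrt3/2$. The spherical cap bound $\Pr(\theta_1^*\ge t)\le e^{-dt^2/2}$ shows that it has probability at most $e^{-3d/8}$. Outside it, $\phi(a)\le e^{-1/72}$. For any fixed action sequence, the arithmetic–geometric mean inequality gives
$$\mathbb E\prod_h\phi(a_h)\le\max_h\mathbb E\,\phi(a_h)^H\le e^{-3d/8}+e^{-H/72}=:p.$$

The learner's observations depend on $\theta^*$ only through the Bernoulli rewards. Couple its run with a reference run in which all these rewards are reported as zero. The reference run is independent of $\theta^*$. So the two runs differ with probability at most $np$, and the output of the reference run has expected return at most $p$.

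Returns are at most one. Hence $\mathbb E\,\eta(\hat\pi)\le(n+1)p$ on average over $\theta^*$, and therefore for some $\theta^*$. $\square$
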